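\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Size and shape of the sampling region]{Size and shape of the sampling region in series regression for spatial data on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonparametric regression on rescaled location and a $p$-variate covariate field, observed at $n$ random sites in a box $R_n\subset\R^d$. Series estimators are known to attain Stone's rates when the volume of $R_n$ grows fast enough. We determine which regions permit these rates and what replaces them otherwise. For Gaussian covariate fields of Mat\'ern type with smoothness $\nu\neq1$, we obtain the uniform and $L^2$ minimax rates, logarithms included, as functions of $n$ and all the side lengths. Let $\alpha=p\min\{\nu,1\}$. If $\alpha\ge d$, the region enters only through its volume. If $\alpha<d$, the $L^2$ rate is governed by the geometric mean of the $\alpha$ longest sides, and the cube is the least favorable shape. When the region is too small for Stone's $L^2$ rate, prediction at a new site of the same region is strictly faster than that rate. We find the minimax prediction rate and show that a spline ridge estimator attains it.
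\end{abstract}

\maketitle

\section{Introduction}

In environmental and economic surveys, the effect of a covariate such as temperature or income often changes from place to place. A nonparametric description of this situation lets the regression function depend on both the location and the value of a covariate field. Such models were studied by \cite{Vo12} for time series, and by \cite{Ku22} and \cite{KuMa24} for irregularly spaced spatial data.

The starting point of this paper is a contrast between the two models of \cite{KuMa24}. For a spatial trend with correlated errors, their rates depend on the volume $A_n$ of the sampling region. For regression on location and covariates with independent errors, they obtain the rates of \cite{St82}, which depend on the sample size $n$ alone. The region then appears only in side conditions, which require $A_n\gtrsim J^4(\log n)^2$ for $J$ basis functions (their Theorem B.1 and Corollary B.2). They also allow the sides of the region to grow at different speeds. We ask: \emph{how large must the region be for Stone's rates to hold in the second model, and is volume the right measure of its size?}

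Some condition is needed for a geometric reason. All regressors lie on the graph of one realization of the covariate field. This graph leaves holes in the domain of the regression function, and additional sites do not fill them.

The closest earlier results that we know concern density estimation from a sampled process on the line. There the observation time needed for the i.i.d.\ rate depends on the roughness of the paths, with a logarithm in a borderline case; see \cite{BlPu03} and \cite{Le07}, following \cite{CaLe86}. Those results rest on variance calculations, and the question of shape does not arise. That holes in a design limit recovery is familiar from noiseless problems \citep{BaDeKoKrWa17,KrSo24}. Design-dependent resolutions are used by \cite{Ga09}, and faster prediction on low-dimensional designs is studied by \cite{BiLi07}. We are not aware of minimax rates that reflect the path geometry of a covariate field or the shape of the region.

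Our contributions are the following. First, for Gaussian covariate fields of Mat\'ern type, we determine the uniform and $L^2$ minimax rates through one explicit function of the side lengths (Theorem \ref{thm:main}). This gives a necessary and sufficient condition for Stone's rates. For a cube, the power $J^4$ above is replaced by a power of $J$ smaller than one (Corollary \ref{cor:stone}). We note that \cite{KuMa24} allow non-Gaussian covariates and errors, which we do not.

Second, we show that volume is the right measure of size only when $\alpha=p\min\{\nu,1\}$ is at least $d$, or $d=1$. Otherwise an elongated region can be better than a cube of equal volume by a power of $n$ (Corollary \ref{cor:shape}). With one covariate in the plane, the $L^2$ rate depends on the length of the region and not on its width.

Third, we show that a spline ridge estimator attains the uniform rate in every regime, after a reweighting if the field is differentiable (Theorem \ref{thm:ridge}). Without weights, it also attains the minimax rate of prediction at a new site of the same region (Theorem \ref{thm:pred}). Prediction becomes faster than Stone's $L^2$ rate exactly when estimation becomes slower.

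The proofs rest on matching exponential bounds for the probability that the graph misses a small cube, uniformly over boxes of all shapes (Proposition \ref{prp:geom}). Hitting probabilities of Gaussian fields on a fixed box are studied by \cite{BiLaXi09}. In the critical dimension, \cite{Ta98}, \cite{DaMuXi17}, and \cite{HaLeXi26} treat polarity of points and the Hausdorff measure of the range. For thin boxes, every integer $\alpha\le d$ is critical when $\nu<1$. We prove the second moment bound needed in these cases by a recursion over scales.

Section \ref{Sec:main} gives the setting and the results, Section \ref{Sec:ex} gives examples, and Section \ref{Sec:conc} concludes. All proofs are in the Appendix.

\subsection{Notation}
For a vector, $|x|$ is the maximum norm and $\|x\|$ is the Euclidean norm. Distances and diameters refer to $|\cdot|$. For a set, $|E|$ is its Lebesgue measure. Boxes and cubes have sides parallel to the axes. For a random variable, $\|\xi\|_l=(\E|\xi|^l)^{1/l}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line, and never depend on $n$, the side lengths of $R_n$, or the resolution $h$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

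\section{Minimax rates and series estimators}\label{Sec:main}

\subsection{Spatial regression model}
Let $R_0=[-1/2,1/2]^d$, $D_0=[-1/2,1/2]^p$, $U=R_0\times D_0$, and $q=d+p$. The sampling region is $R_n=\prod_{j=1}^d[-A_{n,j}/2,A_{n,j}/2]$, with volume $A_n$. We write $s/A_n=(s_1/A_{n,1},\dots,s_d/A_{n,d})$. The observations are $(W_i,Y_i)$, $i=1,\dots,n$, where
\begin{equation}\label{eq:model}
Y_i=m(W_i)+\varepsilon_i,\qquad W_i=(S_i/A_n,X(S_i)).
\end{equation}
Here $X$ is an $\R^p$-valued random field on $\R^d$, and the $\varepsilon_i$ are i.i.d.\ $N(0,1)$. The field, the sites $S_i$, and the errors are independent. We call $\{(s/A_n,X(s)):s\in R_n\}$ the \emph{graph}.

Fix $r>0$ and let $r_0=\lceil r\rceil-1$. The class $\mathcal M_r$ consists of the functions on $R_0\times\R^p$ whose derivatives of orders $0,\dots,r_0$ are bounded by one, and whose derivatives of order $r_0$ are $(r-r_0)$-H\"older with constant one. The minimax risks are defined by
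\[
\mathcal R_\infty^2=\inf_{\hat m}\sup_{m\in\mathcal M_r}\E\sup_U|\hat m-m|^2,\qquad
\mathcal R_2^2=\inf_{\hat m}\sup_{m\in\mathcal M_r}\E\int_U(\hat m-m)^2dw.
\]

\subsection{Sampling design}
We use the stochastic design of \cite{La03}.

\begin{assumption}\label{Ass:sample}
\begin{itemize}
\item[(i)] $A_{n,1}\ge\dots\ge A_{n,d}\ge1$, $A_n\to\infty$, and $A_n\lesssim n$.
\item[(ii)] The sites are i.i.d.\ with density $A_n^{-1}g(\cdot/A_n)$, where $g$ is a density on $R_0$ with $g\asymp1$.
\end{itemize}
\end{assumption}

Condition (i) covers pure and mixed increasing domains. It also allows some sides to stay bounded.

\subsection{Dependence structure}

\begin{assumption}\label{Ass:field}
The field $X$ is continuous, centered, stationary, and Gaussian. For some $\nu\in(0,\infty)\setminus\{1\}$, its spectral density matrix $F$ satisfies
\[
c(1+\|\lambda\|^2)^{-\nu-d/2}I_p\le F(\lambda)\le C(1+\|\lambda\|^2)^{-\nu-d/2}I_p,\qquad\lambda\in\R^d.
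\]
\end{assumption}

Both assumptions are in force throughout. The components of $X$ may be correlated and anisotropic, and no mixing condition is imposed. The density of $W_1$ is bounded above and below on $U$. Hence $\mathcal R_2$ has the same order if the loss is integrated against the marginal law of $W_1$ on $U$. Put
\[
H=\min\{\nu,1\},\qquad\alpha=Hp,\qquad k=\lfloor\alpha\rfloor.
\]
Over a cube of side $\rho\le1$, the field moves a distance of order $\rho^H$. It thus stays in a set of volume of order $\rho^\alpha$.

\subsection{The effective number of visits}
If $1/h$ is an integer, $U$ splits into $h^{-q}$ cubes of side $h$, which we call \emph{cells}. A cell has the form $(\Gamma/A_n)\times B$, where $\Gamma\subset R_n$ is a box with sides $A_{n,j}h$ and $B\subset D_0$ is a cube of side $h$. The graph meets the cell if and only if $X$ visits $B$ on $\Gamma$. For $0<h\le1$, define the nonincreasing sequence
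\[
u_j=\min\{1,A_{n,j}h\}\quad(j\le d),\qquad u_j=h^{1/H}\quad(j>d).
\]
Let $L=\log(eu_k/u_{k+1})$ if $\nu<1$ and $\alpha$ is an integer, and let $L=1$ otherwise. Define
\begin{equation}\label{eq:Lambda}
M_n(h)=\prod_{j=1}^d\max\{1,A_{n,j}h\},\qquad
\pi_n(h)=\frac{u_1\cdots u_k\,u_{k+1}^{\alpha-k}}{L},\qquad
\Lambda_n(h)=M_n(h)\pi_n(h).
\end{equation}
The box $\Gamma$ consists of about $M_n(h)$ translates of the \emph{block} $I=\prod_{j\le d}[0,u_j]$. Each translate visits $B$ with probability of order $\pi_n(h)$, so $\Lambda_n(h)$ is an effective number of visits. The numerator of $\pi_n$ has the form of the singular value function of \cite{Fa88}.

We check in Appendix \ref{App:scale} that
\begin{equation}\label{eq:scale}
\Lambda_n(1)=A_n,\qquad a^\alpha\Lambda_n(h)\le\Lambda_n(ah)\le a^q\Lambda_n(h)\quad\text{for }1\le a\le1/h.
\end{equation}
Thus $\Lambda_n$ has an increasing inverse $\delta_n:(0,A_n]\to(0,1]$, and
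\begin{equation}\label{eq:delta-poly}
(t/A_n)^{1/\alpha}\le\delta_n(t)\le(t/A_n)^{1/q}.
\end{equation}
For compact $E\subset\R^d$, let $V(E)=|X(E)+[-h,h]^p|$.

\begin{proposition}\label{prp:geom}
Let $1/h$ be an integer, let $(\Gamma/A_n)\times B$ be a cell of side $h$, and put $T=\int_\Gamma1\{X(s)\in B\}ds$ and $\Lambda=\Lambda_n(h)$.
\begin{itemize}
\item[(i)] $\|V(I)\|_2\le C\pi_n(h)$.
\item[(ii)] $\Prob(T<c|\Gamma|h^p)\le2e^{-c\Lambda}$.
\item[(iii)] $\Prob(X(\Gamma)\cap B=\emptyset)\ge e^{-C\Lambda}$. If $\Lambda\ge1$, the graph misses some cell of side $h$ with probability at least $\frac13\{1-\exp(-ch^{-1}e^{-C\Lambda})\}$.
\item[(iv)] If $\nu<1$, then $\|T\|_l\le C|\Gamma|h^p(1+l/\Lambda)$ for all integers $l\ge1$.
\end{itemize}
\end{proposition}

Parts (ii) and (iii) identify $\delta_n(1)$ as the size of a typical hole and $\delta_n(\log A_n)$ as the size of the largest one.

\subsection{Uniform and $L^2$ minimax rates}
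Fix an integer $\varrho\ge r$, and let $\mathcal P$ be the polynomials on $\R^q$ of degree at most $\varrho$ in each variable. Divide every cell $Q$ into $b_0^q$ congruent \emph{subcells}. By Markov's inequality for derivatives of polynomials, we can fix the integer $b_0$ so large that
\begin{equation}\label{eq:norming}
\text{each }P\in\mathcal P\text{ satisfies }|P|\ge\tfrac12\sup_Q|P|\text{ on some subcell of }Q.
\end{equation}
Let $N(E)$ be the number of $W_i$ in $E$. Given $\tau\ge1$, call a cell $Q$ of side $h\in\{1,1/2,1/4,\dots\}$ \emph{full} if $N(Q')\ge\tau h^{-2r}$ for all its subcells $Q'$. On a full cell, let $\hat P_Q$ minimize
\[
\sum_{Q'}\frac1{N(Q')}\sum_{W_i\in Q'}(Y_i-P(W_i))^2\quad\text{over }P\in\mathcal P.
\]
Put $\tilde m_\tau(w)=\hat P_Q(w)$, where $Q$ is the smallest full cell containing $w$, and put $\tilde m_\tau(w)=0$ if there is none. This estimator requires no knowledge of $\nu$, $F$, or $g$.

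\begin{theorem}\label{thm:main}
As $n\to\infty$,
\[
\mathcal R_\infty\asymp\left(\frac{\log n}{n}\right)^{\frac r{2r+d+p}}+\delta_n(\log A_n)^r,\qquad
\mathcal R_2\asymp n^{-\frac r{2r+d+p}}+\delta_n(1)^r.
\]
The two rates are attained by $\tilde m_{\log n}$ and $\tilde m_1$, respectively. The lower bounds hold even if $X$ is observed on all of $\R^d$.
\end{theorem}

The next corollary makes $\delta_n(1)$ explicit. Let $d_*=d+(p-d/H)_+$. For $\alpha<d$, let
\[
G_n=\big(A_{n,1}\cdots A_{n,k}\,A_{n,k+1}^{\alpha-k}\big)^{1/\alpha}
\]
be the geometric mean of the $\alpha$ longest sides, the last one being counted fractionally.

\begin{corollary}\label{cor:shape}
\begin{itemize}
\item[(i)] If $\alpha\ge d$, the orders of both risks depend on $R_n$ only through $A_n$. Moreover,
\[
\delta_n(1)\asymp\begin{cases}(\log A_n/A_n)^{1/d}&\text{if $\nu<1$ and $\alpha=d$},\\ A_n^{-1/d_*}&\text{otherwise.}\end{cases}
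\]
\item[(ii)] If $\alpha<d$, then
\[
\delta_n(1)\asymp\begin{cases}G_n^{-1}\{\log(eA_{n,k}/A_{n,k+1})\}^{1/k}&\text{if $\nu<1$ and $\alpha=k$},\\ G_n^{-1}&\text{otherwise.}\end{cases}
\]
In particular, $\delta_n(1)=A_n^{-1/d}$ for a cube, and $\delta_n(1)\lesssim A_n^{-1/d}(A_{n,d}/A_{n,1})^c$ in general.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:stone}
Let $\tau=1$ for the $L^2$ risk and $\tau=\log n$ for the uniform risk. Put $h_n=(\tau/n)^{1/(2r+q)}$ and $J=h_n^{-q}$. Stone's rate $h_n^r$ is attainable if and only if $\Lambda_n(h_n)\gtrsim\tau$. If $R_n$ is a cube, or if $\alpha\ge d$, this is equivalent to
\[
A_n\gtrsim\tau J^{d_*/(d+p)},
\]
with an additional factor $\log n$ on the right when $\nu<1$ and $\alpha=d$.
\end{corollary}

Since $d_*<d+p$, the volume may be much smaller than the number of basis functions. The reason is that one block supplies data for many cells.

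\subsection{Optimal uniform rates for spline ridge estimators}
Let $b(w)$ be the vector of tensor-product B-splines of degree $\varrho$ on $U$ with knot spacing $h$, where $1/h$ is an integer. They are scaled to sum to one on $U$ and set to zero outside $U$. Define $\hat m_h=b'\hat\theta$, where $\hat\theta$ minimizes
\[
\sum_{W_i\in U}\varpi_i\,(Y_i-b(W_i)'\theta)^2+\|\theta\|^2.
\]
With \emph{unit weights} $\varpi_i=1$, this is the estimator of \cite{KuMa24} for this basis and the penalty $\varsigma_{J,n}=1/n$. We also consider \emph{cell weights} $\varpi_i=nh^q/N(Q')$, where $Q'$ is the subcell containing $W_i$. These are the declustering weights of \cite{Jo83}, applied in $U$.

\begin{theorem}\label{thm:ridge}
Let $h_*=C_*\max\{(\log n/n)^{1/(2r+q)},\delta_n(\log A_n)\}$ with $C_*$ a sufficiently large constant, and let $h\in[h_*,2h_*]$. With cell weights,
\[
\sup_U|\hat m_h-m|=O_p(\mathcal R_\infty)\quad\text{uniformly over }m\in\mathcal M_r.
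\]
If $\nu<1$, the same holds with unit weights.
\end{theorem}

\subsection{Prediction within the sampling region}
Let $S_0$ be a further independent site, and let $W_0=(S_0/A_n,X(S_0))$ with the \emph{same} realization of $X$. Define
\[
\mathcal R_{\rm pr}^2=\inf_{\hat m}\sup_{m\in\mathcal M_r}\E\big[(\hat m(W_0)-m(W_0))^21\{W_0\in U\}\big].
\]
This is the error made in completing the surveyed map. In contrast, $\mathcal R_2$ measures the error made in transferring the fit to an independent realization of the field.

\begin{theorem}\label{thm:pred}
Let $\eta_n\in(0,1]$ be the unique solution of $n\eta^{2r+d+p}=\min\{1,\Lambda_n(\eta)\}$. Then $\mathcal R_{\rm pr}\asymp\eta_n^r$. This rate is attained by $\hat m_h$ with unit weights and $h\in[\eta_n,2\eta_n]$. Consequently, with $h_n=n^{-1/(2r+d+p)}$:
\begin{itemize}
\item[(i)] if $\Lambda_n(h_n)\gtrsim1$, then $\mathcal R_{\rm pr}\asymp\mathcal R_2\asymp h_n^r$;
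\item[(ii)] if $\Lambda_n(h_n)\to0$, then $\mathcal R_{\rm pr}/h_n^r\to0$ and $\mathcal R_2/h_n^r\to\infty$.
\end{itemize}
\end{theorem}

In case (ii), the error of this estimator at randomly held-out sites is of smaller order than the worst-case $L^2$ error of any estimator.

\section{Examples}\label{Sec:ex}

Assumption \ref{Ass:field} holds for nonsingular linear mixtures of $p$ independent Mat\'ern fields with a common smoothness $\nu\ne1$. The exponential covariance corresponds to $\nu=1/2$. It also holds when the components are independent Gaussian moving averages with kernel $e^{-a\|s\|}$, $a>0$. These are the basic CARMA fields of \cite{BrMa17} and the Gaussian example of \cite{KuMa24}. Their spectral density is proportional to $(a^2+\|\lambda\|^2)^{-d-1}$, so that $\nu=1+d/2$.

For a planar region of length $A_{n,1}$ and width $A_{n,2}$, Corollary \ref{cor:shape} gives the following orders for $\delta_n(1)$.
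\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
p&\text{exponential covariance}&\nu>1\\ \hline
1&A_{n,1}^{-1}&A_{n,1}^{-1}\\
2&A_{n,1}^{-1}\log(eA_{n,1}/A_{n,2})&A_n^{-1/2}\\
3&A_{n,1}^{-2/3}A_{n,2}^{-1/3}&A_n^{-1/3}\\
4&(\log A_n/A_n)^{1/2}&A_n^{-1/4}\\
\ge5&A_n^{-1/(p-2)}&A_n^{-1/p}
\end{array}
\]

As a concrete case, take $d=2$, $r=2$, and one CARMA covariate. Stone's $L^2$ rate $n^{-2/7}$ is attainable if and only if $A_{n,1}\gtrsim n^{1/7}$. A strip of unit width and area $n^{1/7}$ therefore suffices, whereas a square needs area $n^{2/7}$. On a square of area $n^{1/7}$, we have $\mathcal R_2\asymp n^{-1/7}$ and $\mathcal R_{\rm pr}\asymp n^{-13/42}$.

\section{Conclusion}\label{Sec:conc}

In model \eqref{eq:model}, the sampling region affects the uniform, $L^2$, and prediction risks through the single function $\Lambda_n$. For $d\ge2$, the order of this function is determined by the volume exactly when $p\min\{\nu,1\}\ge d$. We have not treated $\nu=1$, where the variogram has a logarithmic factor, or non-Gaussian L\'evy-driven covariates. We also do not know whether the cell weights in Theorem \ref{thm:ridge} are needed when $\nu>1$.

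\appendix

\section{Proofs for Section \ref{Sec:main}}

Here we prove the statistical results using Proposition \ref{prp:geom}, which is proved in Appendix \ref{App:geom}. Resolutions $h$ are always chosen with $1/h$ an integer. Let $\mu_X$ be the conditional law of $W_1$ given $X$. For a cell $Q$, we have $\mu_X(Q)\asymp T/A_n$ and $|\Gamma|=A_nh^d$. Given $X$, the count $N(Q)$ is binomial. Proposition \ref{prp:geom}(ii) and Chernoff's bound therefore give
\begin{equation}\label{eq:count}
\Prob(N(Q)<cnh^q)\le2e^{-c\Lambda_n(h)}+e^{-cnh^q}.
\end{equation}

\subsection{Proof of \eqref{eq:scale}}\label{App:scale}
At $h=1$ all $u_j$ equal one, so $\Lambda_n(1)=A_n$. With $\beta_j=\min\{1,(\alpha-j+1)_+\}$, we have for all $h\in(0,1]$
\begin{equation}\label{eq:LambdaL}
\Lambda_n(h)L=h^{(\alpha-d)_+/H}\prod_{j=1}^d\max\{1,A_{n,j}h\}\min\{1,A_{n,j}h\}^{\beta_j}.
\end{equation}
Call $d\log f/d\log h$ the slope of $f$. The $j$th factor of the product has slope $\beta_j$ or $1$, so \eqref{eq:LambdaL} has slope in $[\alpha,d_*]$. The factor $L$ differs from one only if $\alpha=k\le d$, and then $d_*=d$. In that case $u_{k+1}/u_k$ has slope in $[0,1/H]$, and so does $1/L$ because $L\ge1$. Also $1/H=p/k\le p$. Hence $\Lambda_n$ always has slope in $[\alpha,q]$. \qed

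\subsection{Proof of Theorem \ref{thm:main}}
Steps 1 and 2 give the upper bounds, and Steps 3 and 4 give the lower bounds.

(Step 1) Condition on the regressors and let $Q$ be a full cell of side $h$. Put
\[
\langle f_1,f_2\rangle=\sum_{Q'}N(Q')^{-1}\sum_{W_i\in Q'}f_1(W_i)f_2(W_i).
\]
By \eqref{eq:norming}, this is an inner product on $\mathcal P$, and an orthonormal basis $\{P_l\}$ satisfies $\sup_Q|P_l|\le2$. A Taylor polynomial $P^*$ of $m$ satisfies $\sup_Q|m-P^*|\le Ch^r$, and
\[
\hat P_Q-P^*=\sum_l\langle m-P^*,P_l\rangle P_l+\sum_l\langle\varepsilon,P_l\rangle P_l.
\]
Each $\langle\varepsilon,P_l\rangle$ is centered normal with variance at most $1/\min_{Q'}N(Q')\le h^{2r}/\tau$. Hence
\[
\sup_Q|\hat P_Q-m|\le Ch^r\big(1+\tau^{-1/2}\max_l|\xi_{Q,l}|\big),
\]
where the $\xi_{Q,l}$ are centered normal with variances at most one.

Let $h(w)$ be the side of the cell used at $w$, with $h(w)=2$ if there is none. There are at most $Cn\log n$ full cells, so the conditional mean of $\max_{Q,l}\xi_{Q,l}^2$ is at most $C\log n$. Therefore
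\begin{equation}\label{eq:risk-h}
\E(\tilde m_1(w)-m(w))^2\lesssim\E h(w)^{2r},\qquad
\E\sup_U|\tilde m_{\log n}-m|^2\lesssim\E\sup_wh(w)^{2r},
\end{equation}
where each $h(w)$ is formed with the corresponding $\tau$.

(Step 2) Let $(\tau,\tau')=(1,1)$ for the $L^2$ risk and $(\tau,\tau')=(\log n,\log A_n)$ for the uniform risk. Put $h_*=C_*\max\{(\tau/n)^{1/(2r+q)},\delta_n(\tau')\}$ with $C_*\ge1$. For $h\in[h_*,1]$, \eqref{eq:scale} gives
\[
\min\{\Lambda_n(h),nh^q\}\ge(C_*h/h_*)^\alpha\min\{\tau,\tau'\}.
\]
Apply \eqref{eq:count} to the subcells of a cell of side $h$. With constants independent of $C_*$,
\begin{equation}\label{eq:sub}
\Prob\big(\min_{Q'}N(Q')<cnh^q\big)\le C\exp\big(-cC_*^\alpha(h/h_*)^\alpha\min\{\tau,\tau'\}\big).
\end{equation}
For large $C_*$ we have $cnh^q\ge\tau h^{-2r}$. In the $L^2$ case this yields $\Prob(h(w)>h)\le Ce^{-(h/h_*)^\alpha}$ for dyadic $h\ge h_*$.

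In the uniform case, $\min\{\tau,\tau'\}\gtrsim\log(1/h_*)$ by \eqref{eq:delta-poly}. A union bound over at most $h_*^{-q}$ cells gives, for large $C_*$,
\begin{equation}\label{eq:allsub}
\Prob\big(N(Q')<cnh^q\text{ for some subcell of some cell of side }h\big)\le Ch_*^{(h/h_*)^\alpha}.
\end{equation}
Since $h_*\to0$, the variable $\sup_wh(w)$ obeys the same tail bound as $h(w)$ above. Summing over dyadic $h$ bounds both right-hand sides in \eqref{eq:risk-h} by $Ch_*^{2r}$.

(Step 3) For a cell $Q$ of side $h$, let $Q^\circ$ be the concentric cube of side $h/2$. By rescaling one smooth function, choose $f_Q$ supported in the interior of $Q$, with $0\le f_Q\le h^r$ and $f_Q=c_1h^r$ on $Q^\circ$. We can do this so that $\sum_Q\sigma_Qf_Q\in\mathcal M_r$ for all signs $\sigma_Q$. Let the signs be independent and uniform.

Given $X$ and the sites, the pairs formed by $\sigma_Q$ and the responses in $Q$ are independent across cells. The best guess of $\sigma_Q$ is correct with probability
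\[
\Phi\Big(\Big\{\sum_if_Q(W_i)^2\Big\}^{1/2}\Big)\le\Phi\big(h^r\sqrt{N(Q)}\big).
\]
The best probability of guessing all signs is the product of these probabilities.

Let $\mu$ be Lebesgue measure or $\mu_X$, and guess $\sigma_Q$ by the sign of $\int_{Q^\circ}\hat m\,d\mu$. A wrong guess implies $\int_{Q^\circ}(\hat m-m)^2d\mu\ge c_1^2h^{2r}\mu(Q^\circ)$. For the uniform loss, use the sign of $\hat m$ at the center of $Q$. We obtain, for any estimator, even one that uses all of $X$,
\begin{align}
\sup_m\E\int_U(\hat m-m)^2d\mu&\gtrsim h^{2r}\E\sum_Q\mu(Q^\circ)1\{N(Q)\le h^{-2r}\},\label{eq:LB2}\\
\sup_m\E\sup_U|\hat m-m|^2&\gtrsim h^{2r}\Big(1-\E\prod_Q\Phi\big(h^r\sqrt{N(Q)}\big)\Big).\label{eq:LBinf}
\end{align}

(Step 4) At least half of the cells have $N(Q)\le2nh^q$. Taking $h\asymp n^{-1/(2r+q)}$ with $2nh^{2r+q}\le1$ in \eqref{eq:LB2} gives the first term of $\mathcal R_2$. Next take $h\asymp(\log n/n)^{1/(2r+q)}$ with $2nh^{2r+q}\le\epsilon\log n$. Since $1-\Phi(x)\ge ce^{-x^2}$, the product in \eqref{eq:LBinf} is at most $\exp(-ch^{-q}n^{-\epsilon})$. This tends to zero for small $\epsilon$, which gives the first term of $\mathcal R_\infty$.

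If $h\asymp\delta_n(1)$, then $\Prob(N(Q)=0)\ge c$ for every cell by Proposition \ref{prp:geom}(iii). Hence \eqref{eq:LB2} gives $\mathcal R_2\gtrsim\delta_n(1)^r$.

Finally, take $h$ between $\delta_n(\epsilon\log A_n)$ and twice that value. For large $n$, \eqref{eq:scale} and \eqref{eq:delta-poly} give $1\le\Lambda_n(h)\le2^q\epsilon\log A_n$ and $h^{-1}\ge A_n^{1/(2q)}$. For small $\epsilon$, Proposition \ref{prp:geom}(iii) shows that some cell is empty with probability at least $1/4$. An empty cell contributes the factor $1/2$ in \eqref{eq:LBinf}. Thus $\mathcal R_\infty\gtrsim h^r\asymp\delta_n(\log A_n)^r$. \qed

\subsection{Proof of Corollary \ref{cor:shape}}
If $\alpha\ge d$, then \eqref{eq:LambdaL} reads $\Lambda_n(h)=A_nh^{d_*}/L$. Here $L=1$ unless $\nu<1$ and $\alpha=d$. In that case $h\le u_d\le1$ gives $L\asymp\log(e/h)$. Together with \eqref{eq:scale}, this proves (i).

Let $\alpha<d$. If $A_{n,k+1}h\le1$, then $\Lambda_n(h)=(G_nh)^\alpha/L$. Since $G_n\ge A_{n,k+1}$, we get $\delta_n(1)=1/G_n$ outside the logarithmic case. In that case, put $x=A_{n,k}/A_{n,k+1}$, $L_0=\log(ex)$, and $h=L_0^{1/k}/G_n$. As $G_n\ge A_{n,k}$, we have $A_{n,k+1}h\le L_0/x\le1$ and $x/L_0\le u_k/u_{k+1}\le x$. Hence $L\asymp L_0$ and $\Lambda_n(h)\asymp1$, so $\delta_n(1)\asymp h$. The last claim follows from
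\[
\log(G_n/A_n^{1/d})=\sum_{j<d}\big(\min\{j/\alpha,1\}-j/d\big)\log(A_{n,j}/A_{n,j+1}),
\]
in which all coefficients are positive. \qed

\subsection{Proof of Corollary \ref{cor:stone}}
By \eqref{eq:scale}, $\delta_n(t)\lesssim h_n$ is equivalent to $\Lambda_n(h_n)\gtrsim t$. Moreover, $\Lambda_n(h_n)\gtrsim1$ forces $A_n\gtrsim h_n^{-\alpha}$, and hence $\log A_n\asymp\log n$. The first claim now follows from Theorem \ref{thm:main}. For $\alpha\ge d$, use the formula for $\Lambda_n$ in the preceding proof. For a cube with $\alpha<d$, use $\Lambda_n(h)=\max\{A_nh^d,(A_nh^d)^{\alpha/d}\}$. \qed

\subsection{Proof of Theorem \ref{thm:ridge}}
Let $\mathcal A_n$ be the event that all weights are at most $C$ and every subcell has total weight in $[cnh^q,Cnh^q]$. For cell weights, $\Prob(\mathcal A_n)\to1$ by \eqref{eq:allsub}.

For unit weights we also need upper bounds on the counts. Let $\nu<1$ and $l=\lceil\log(1/h)\rceil$, so that $l\lesssim\Lambda_n(h)$. Proposition \ref{prp:geom}(iv) and Markov's inequality give $\Prob(\mu_X(Q)>Ch^q)\le e^{-(q+1)l}\le h^{q+1}$. Since $nh^q\ge h^{-2r}\log n$, Chernoff's bound and a union bound again give $\Prob(\mathcal A_n)\to1$.

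Work on $\mathcal A_n$ and put $\Psi=\sum_i\varpi_ib(W_i)b(W_i)'+\mathrm{Id}$. By \eqref{eq:norming} and Lemma \ref{lem:spline}, $\theta'\Psi\theta\gtrsim nh^q\|\theta\|^2$. The reverse bound follows from $(b'\theta)^2\le\sum_j\theta_j^2b_j$. When the B-splines are indexed by points of $\Z^q$, we have $\Psi_{ij}=0$ for $|i-j|>\varrho$. Expanding $\Psi^{-1}$ in powers of $\mathrm{Id}-\Psi/(Cnh^q)$, in the manner of \cite{DeMoSm84}, gives
\[
|(\Psi^{-1})_{ij}|\le C(nh^q)^{-1}e^{-c|i-j|}.
\]
With $\theta^*$ from Lemma \ref{lem:spline},
\[
\hat\theta-\theta^*=\Psi^{-1}\Big\{\sum_i\varpi_ib(W_i)\big(m(W_i)-b(W_i)'\theta^*\big)-\theta^*\Big\}+\Psi^{-1}\sum_i\varpi_ib(W_i)\varepsilon_i.
\]
The first term has maximum norm at most $C\{h^r+(nh^q)^{-1}\}\lesssim h^r$. The second is conditionally Gaussian with covariance at most $C\Psi^{-1}$. Its maximum norm is therefore $O_p(\{\log n/(nh^q)\}^{1/2})=O_p(h^r)$. The B-splines are nonnegative and sum to one, so $\sup_U|\hat m_h-m|=O_p(h^r)$. \qed

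\subsection{Proof of Theorem \ref{thm:pred}}
Put $\mathcal N(h)=h^{-q}\min\{1,\Lambda_n(h)\}$. By \eqref{eq:scale}, $\mathcal N$ is continuous and nonincreasing, with $\mathcal N(1)=1$. So $n\eta^{2r}=\mathcal N(\eta)$ has a unique solution.

(Step 1) For the upper bound we use a leave-one-out argument, as in \cite{FoWa02} and \cite{MoRo22}. Let $K$ be the number of cells of side $h$ met by the graph. Over a given box $\Gamma$, there are at most $h^{-p}\min\{1,V(\Gamma)\}$ such cells. The box is covered by $2^dM_n(h)$ translates of $I$. Hence $\E K\lesssim\mathcal N(h)$ by Proposition \ref{prp:geom}(i).

Add a response $Y_0$ at $W_0$. For $i=0,\dots,n$, let $\mathsf B$ have rows $b(W_i)'$ and let $\mathsf m_i=m(W_i)1\{W_i\in U\}$. Put $\mathsf H=\mathsf B(\mathsf B'\mathsf B+\mathrm{Id})^{-1}\mathsf B'$. Since $\|b\|\le1$, the Sherman--Morrison formula gives $\mathsf H_{ii}\le1/2$. It also shows that the estimator computed without observation $i$ satisfies
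\[
\mathsf m_i-\hat m_h^{(-i)}(W_i)=\frac{(\mathsf m-\mathsf H\mathsf m)_i-\sum_{j\ne i}\mathsf H_{ij}\varepsilon_j}{1-\mathsf H_{ii}}.
\]
By exchangeability, the squared prediction risk is at most $4(n+1)^{-1}\E[\|\mathsf m-\mathsf H\mathsf m\|^2+\operatorname{tr}\mathsf H^2]$. At most $CK$ columns of $\mathsf B$ are nonzero, so $\operatorname{tr}\mathsf H^2\le CK$. Setting the other coordinates of $\theta^*$ to zero gives
\[
\|\mathsf m-\mathsf H\mathsf m\|^2\le\min_\theta\{\|\mathsf m-\mathsf B\theta\|^2+\|\theta\|^2\}\lesssim nh^{2r}+K.
\]
The squared risk is thus at most $C\{h^{2r}+\mathcal N(h)/n\}\lesssim\eta_n^{2r}$.

(Step 2) For every $h$, we have $\Prob(W_0\in\bigcup_QQ^\circ)\ge c_2$ with $c_2>0$. Let $\mathcal E$ be the event that $W_0$ and $W_1$ lie in the same cell. We find an event $\mathcal G$, determined by $(X,S_0)$, such that
\begin{equation}\label{eq:pair}
\Prob(\mathcal G^c)\le c_2/4,\qquad\Prob(\mathcal G\cap\mathcal E)\lesssim h^q(1+1/\Lambda_n(h))\asymp1/\mathcal N(h).
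\end{equation}
On $\mathcal E$, the site $S_1$ lies in the box $\Gamma$ containing $S_0$, and $|X(S_1)-X(S_0)|\le h$. If $\nu<1$, then \eqref{eq:pair} holds with $\mathcal G$ the whole space, by Lemma \ref{lem:lnd}.

Let $\nu>1$ and $d_0=\min\{p,d\}$. The field is continuously differentiable, and its first derivatives at a point form a nondegenerate Gaussian vector by Assumption \ref{Ass:field}. So the first $d_0$ columns of its Jacobian at $S_0$ are almost surely linearly independent. Let $\mathcal G$ be the event that $|X(s)-X(t)|\ge a|s-t|$ for all $s,t$ within distance $a$ of $S_0$ that differ only in the first $d_0$ coordinates. By stationarity, $\Prob(\mathcal G^c)\le c_2/4$ for a small constant $a\in(0,1/2)$.

The part of $\mathcal E$ with $|S_1-S_0|>a$ has probability at most $Ch^q$, by \eqref{eq:lnd0}. On $\mathcal G$, Fubini's theorem shows that the set $\{s\in\Gamma:|s-S_0|\le a,\ |X(s)-X(S_0)|\le h\}$ has measure at most $Ch^{d_0}\prod_{d_0<j\le d}u_j$. For $\nu>1$, the definitions give
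\begin{equation}\label{eq:slice}
h^{d_0}\prod_{d_0<j\le d}u_j=\frac{|I|h^p}{\pi_n(h)}=\frac{A_nh^q}{\Lambda_n(h)}.
\end{equation}
The density of $S_1$ is at most $C/A_n$, so \eqref{eq:pair} follows.

(Step 3) By \eqref{eq:pair} and Markov's inequality for the number of regressors in the cell of $W_0$,
\[
\E\sum_Q\mu_X(Q^\circ)1\{N(Q)\le h^{-2r}\}\ge\frac{3c_2}4-\frac{Cnh^{2r}}{\mathcal N(h)}.
\]
For $h\in[\epsilon\eta_n/2,\epsilon\eta_n]$, the last fraction is at most $C\epsilon^{2r}$. Taking $\epsilon$ small and using \eqref{eq:LB2} with $\mu=\mu_X$ gives $\mathcal R_{\rm pr}\gtrsim\eta_n^r$.

Finally, $x=\eta_n/h_n\le1$ satisfies $x^q\min\{1,\Lambda_n(h_n)\}\le x^{2r+q}\le\Lambda_n(h_n)$. This, Theorem \ref{thm:main}, and \eqref{eq:scale} give (i) and (ii). \qed

\section{Proof of Proposition \ref{prp:geom}}\label{App:geom}

We drop the arguments of $M_n$, $\pi_n$, and $\Lambda_n$. Note that $\pi\le1$ and $|\Gamma|=M|I|$. Assumption \ref{Ass:field} gives $\E\|X(s)-X(t)\|^2\lesssim|s-t|^{2H}$. By Dudley's entropy bound and Gaussian concentration, a compact set $E$ of diameter at most $\rho$ satisfies
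\begin{equation}\label{eq:dudley}
\|\diam X(E)\|_l\le C_l\rho^H,\qquad\text{and hence}\qquad\|V(E)\|_l\le C_l\rho^\alpha\ \text{ if }h\le\rho^H.
\end{equation}

\subsection{Proof of (i)}
The block $I$ is covered by at most $2^d\prod_{j\le k}(u_j/u_{k+1})$ cubes of side $u_{k+1}\ge h^{1/H}$. Subadditivity of $V$ and \eqref{eq:dudley} give $\|V(I)\|_2\lesssim\pi L$.

It remains to gain the factor $1/L$ when $\nu<1$ and $\alpha=k\le d$. In that case $I$ is covered by at most $2^d\prod_{j\le k}(u_j/u_k)$ translates of $E_0=[0,u_k]^k\times[0,u_{k+1}]^{d-k}$. So it suffices to prove
\begin{equation}\label{eq:crit}
\|V(E_0)\|_2\lesssim u_k^k/L.
\end{equation}

Trisect $E_0$ repeatedly in its first $k$ coordinates. Each box has $3^k$ children, and boxes of generation $i$ have side $\rho_i=3^{-i}u_k$ in these coordinates. Let $K$ be the last generation with $\rho_K\ge u_{k+1}$, so that $K+1\asymp L$. For a box $E$ of generation $i\le K$, put
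\[
v(E)=\rho_i^{-k}V(E),\qquad\omega(E)=\rho_i^{-H}\diam X(E),\qquad\gamma_i=\|v(E)\|_2>0.
\]
By stationarity, $\gamma_i$ does not depend on the choice of $E$. By \eqref{eq:dudley}, $\|v(E)\|_4\le C$ and $\E\omega(E)\le C$. We have to show that $\gamma_0\lesssim1/(K+1)$.

(Step 1) We show that for every $R>0$ and every box $E$ of generation $i<K$,
\begin{equation}\label{eq:gain}
\gamma_{i+1}^2-\gamma_i^2\ge c_R\,\|v(E)1_{\mathcal G}\|_2^3,\qquad\mathcal G=\{\omega(E)\le R\}.
\end{equation}
Let $E_a,E_b$ be children in opposite corners of $E$, and put $\Sigma_a=X(E_a)+[-h,h]^p$ and $\Sigma_b=X(E_b)+[-h,h]^p$. Let $\bar v$ be the average of $v$ over all children, and define
\[
\underline v=\min\{v(E_a),v(E_b)\},\qquad D=\rho_i^{-k}|\Sigma_a\cap\Sigma_b|.
\]
Then $0\le v(E)\le\bar v-D$, and so $v(E)^2\le\bar v^2-\bar vD\le\bar v^2-3^{-k}\underline vD$. The average of $v^2$ over the children is at least $\bar v^2+3^{-k}(\bar v-\underline v)^2$. Hence
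\begin{equation}\label{eq:gain0}
\gamma_{i+1}^2-\gamma_i^2\ge3^{-k}\E\big[(\bar v-\underline v)^2+\underline vD\big].
\end{equation}

By Lemma \ref{lem:split}(i), we may write $X=Z+c_0\rho_i^H\phi\,\xi$. Here $\phi=1$ on $E_a$, $\phi=0$ on $E_b$, and $\xi\sim N(0,I_p)$ is independent of $Z$. The vector $\xi$ translates $\Sigma_a$ and leaves $\Sigma_b$ fixed, so $\underline v$ is a function of $Z$. Let $\Sigma_a^Z,\Sigma_b^Z$ be the sets formed from $Z$, and let $\varphi$ be the density of $\xi$. By Fubini's theorem and $Hp=k$,
\[
\E[D\mid Z]=c_0^{-p}\rho_i^{-2k}\int_{\Sigma_b^Z}\int_{\Sigma_a^Z}\varphi\Big(\frac{y-x}{c_0\rho_i^H}\Big)dx\,dy.
\]
Fix $s_a\in E_a$ and $s_b\in E_b$, and put $z=(Z(s_b)-Z(s_a))/(c_0\rho_i^H)$. If $\Prob(\mathcal G\mid Z)>0$, then $Z(E_a)$ and $Z(E_b)$ have diameters at most $R\rho_i^H$. Since $h\le\rho_i^H$, the argument of $\varphi$ is then within Euclidean distance $C_R$ of $z$. Also, $\mathcal G$ implies $\|\xi-z\|\le C_R$. Thus, whenever $\Prob(\mathcal G\mid Z)>0$,
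\[
\E[D\mid Z]\ge c\,\underline v^2e^{-(\|z\|+C_R)^2/2},\qquad\Prob(\mathcal G\mid Z)\le C_R'e^{-(\|z\|-C_R)_+^2/2}.
\]
It follows that $\E[D\mid Z]\ge c_R\underline v^2\Prob(\mathcal G\mid Z)^{3/2}$ almost surely. By Jensen's inequality,
\[
\E[\underline vD]\ge c_R\E\big[\{\underline v^2\Prob(\mathcal G\mid Z)\}^{3/2}\big]\ge c_R\|\underline v1_{\mathcal G}\|_2^3.
\]
Now $\|v(E)1_{\mathcal G}\|_2\le\|\underline v1_{\mathcal G}\|_2+\|\bar v-\underline v\|_2$, and $\|\bar v-\underline v\|_2^3\le C\|\bar v-\underline v\|_2^2$. So \eqref{eq:gain0} yields \eqref{eq:gain}.

(Step 2) We show that there is a constant $R$ such that any nested boxes $E_i\supset\dots\supset E_{i+l-1}$ of consecutive generations up to $K$ satisfy
\begin{equation}\label{eq:scales}
\Prob\Big(\sum_{j=i}^{i+l-1}\omega(E_j)>Rl/2\Big)\le e^{-l}.
\end{equation}
Let $f$ belong to the Sobolev space $\mathcal H$ of Appendix \ref{App:aux}. Write $f=\sum_{t\ge0}f_t$, where $f_0$ has frequencies $\|\lambda\|\le1$ and $f_t$ has frequencies $3^{t-1}<\|\lambda\|\le3^t$. The Cauchy--Schwarz inequality gives $\sup|f_t|\lesssim3^{-tH}\|f_t\|_{\mathcal H}$ and $\sup|\nabla f_t|\lesssim3^{t(1-H)}\|f_t\|_{\mathcal H}$. Therefore
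\[
\rho_j^{-H}\diam f(E_j)\lesssim\sum_t\min\{(3^t\rho_j)^{-H},(3^t\rho_j)^{1-H}\}\|f_t\|_{\mathcal H}.
\]
Since $0<H<1$, this kernel has bounded sums in both $t$ and $j$. By Schur's test, the left-hand side has $\ell^2$ norm in $j$ at most $C\|f\|_{\mathcal H}$. Its sum over $l$ generations is thus at most $C\sqrt l\,\|f\|_{\mathcal H}$. The sum in \eqref{eq:scales} has mean at most $Cl$, so Lemma \ref{lem:conc} gives \eqref{eq:scales}. We fix this $R$.

(Step 3) Choose $E_0\supset E_1\supset\dots\supset E_K$ by selecting children uniformly at random, independently of $X$. Put $v_j=v(E_j)$ and $\mathcal G_j=\{\omega(E_j)\le R\}$. For $j\ge i$, subadditivity gives $\E[v_j\mid X,E_i]\ge v_i$. Hence
\begin{equation}\label{eq:submart}
\|v_j-v_i\|_2^2\le\gamma_j^2-\gamma_i^2.
\end{equation}
Suppose that $i+l\le K$, that $l\ge C_1/\gamma_i$ for a large constant $C_1$, and that $\gamma_{i+l}^2\le\frac{17}{16}\gamma_i^2$. Outside the event in \eqref{eq:scales}, at least half of $\mathcal G_i,\dots,\mathcal G_{i+l-1}$ occur. Using $e^{-l/2}\le8/l^2\le8\gamma_i^2/C_1^2$, we get
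\[
\frac1l\sum_{j=i}^{i+l-1}\|v_i1_{\mathcal G_j}\|_2^2\ge\frac12\big(\gamma_i^2-\|v_i\|_4^2e^{-l/2}\big)\ge\frac{\gamma_i^2}4.
\]
By \eqref{eq:submart}, $\|v_j-v_i\|_2\le\gamma_i/4$ for these $j$. By Minkowski's inequality, the quadratic mean of the numbers $\|v_j1_{\mathcal G_j}\|_2$ is at least $\gamma_i/4$. So is their cubic mean. Summing \eqref{eq:gain} gives
\[
\gamma_i^2/16\ge\gamma_{i+l}^2-\gamma_i^2\ge c_Rl(\gamma_i/4)^3\ge c_RC_1\gamma_i^2/64,
\]
which is impossible for large $C_1$. We conclude that $\gamma_{i+l}^2>\frac{17}{16}\gamma_i^2$ for $l=\lceil C_1/\gamma_i\rceil$, provided that $i+l\le K$.

Define $i_0=0$ and $i_{t+1}=i_t+\lceil C_1/\gamma_{i_t}\rceil$ until the sequence exceeds $K$. The $\gamma_i$ are bounded, so $i_{t+1}-i_t\le C/\gamma_{i_t}\le C(16/17)^{t/2}/\gamma_0$. Summing over $t$ gives $K+1\le C/\gamma_0$. This is \eqref{eq:crit}. \qed

\subsection{Proof of (ii)}
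By stationarity, we may place the lower corner of $\Gamma$ at the origin. Then $\Gamma$ contains $M'\asymp M$ blocks $I_i=i+I$ with $i\in3\Z^d$. Let $[f]_i$ be the supremum of $|f|$ on $i+[0,1]^d$, plus the Lipschitz constant of $f$ on that cube if $\nu>1$.

Take $\phi\in C_c^\infty((-1,2)^d)$ with $\phi=1$ on $[0,1]^d$. The Sobolev embedding gives
\[
\sum_i[f]_i^2\lesssim\sum_i\|\phi(\cdot-i)f\|_{\mathcal H}^2\lesssim\|f\|_{\mathcal H}^2.
\]
The second bound is immediate for integer Sobolev orders and follows in general by interpolation. Also $\E[X]_i\le C$. Let $Z$ be a remainder from Lemma \ref{lem:split}. By Lemma \ref{lem:conc}, $\sum_i[Z]_i\le C_2M'/2$ with probability at least $1-e^{-M'}$, for a constant $C_2$. On that event, at least half of the blocks are \emph{good}, meaning that $[Z]_i\le C_2$.

We now choose $Z$ and variables $0\le T_i\le\int_{I_i}1\{X(s)\in B\}ds$. They will be independent given $Z$ and, on good blocks, satisfy
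\begin{equation}\label{eq:moments}
\E[T_i\mid Z]\asymp|I|h^p,\qquad\E[T_i^2\mid Z]\lesssim(|I|h^p)^2/\pi.
\end{equation}
Lemma \ref{lem:lower}, applied to the good blocks, then gives $T\ge cM|I|h^p$ with conditional probability at least $1-e^{-cM\pi}$. Since $M'\gtrsim\Lambda$, this proves (ii).

If $\nu<1$, write $X=Z+X'$ as in Lemma \ref{lem:split}(ii), and let $T_i$ be the whole integral. On a good block, $B-Z(s)$ lies in a fixed bounded set. This gives the first part of \eqref{eq:moments}. Lemma \ref{lem:lnd}, applied to $X'$, gives
\[
\E[T_i^2\mid Z]\lesssim h^{2p}\int_{I_i}\int_{I_i}\{1+\kappa(s-t)\}ds\,dt\lesssim(|I|h^p)^2/\pi.
\]

If $\nu>1$, let $d_0=\min\{p,d\}$ and $\Pi s=(s_1,\dots,s_{d_0},0,\dots,0)\in\R^p$. By Lemma \ref{lem:split}(i),
\[
X(s)=Z(s)+c_0\sum_{i\in3\Z^d}\phi(s-i)\{\xi_i+\zeta_i\Pi(s-i)\},
\]
with independent $\xi_i\sim N(0,I_p)$ and $\zeta_i\sim N(0,1)$. Let $T_i$ be the integral multiplied by the indicator of $\{C_2+1\le c_0\zeta_i\le C_2+2\}$. Integrating over $\xi_i$ gives the first part of \eqref{eq:moments}. Suppose that the block is good and the indicator is one. Then $|X(s)-X(t)|\ge|s-t|$ for all $s,t\in I_i$ that differ only in the first $d_0$ coordinates. By Fubini's theorem and \eqref{eq:slice}, $T_i\le|I|h^p/\pi$. This gives the second part of \eqref{eq:moments}. \qed

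\subsection{Proof of (iii)}
We tilt the field so that every block has a small conditional probability of visiting $B$, and then apply the local lemma.

(Step 1) Take a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\Z^d}\chi(\cdot-j)=1$. By Lemma \ref{lem:split}(i),
\[
X=Z+c_0\sum_{j\in\Z^d}\chi(\cdot-j)\xi_j,
\]
where the $\xi_j$ are i.i.d.\ $N(0,I_p)$ and independent of $Z$. At most $3^dM$ of the sets $I_i=\Gamma\cap(i+[0,1]^d)$, $i\in\Z^d$, are nonempty, and each lies in a translate of $I$. Put
\[
\mathcal E_i=\{X(I_i)\cap B\ne\emptyset\},\qquad v_i=\E[V(I_i)^2\mid Z]^{1/2}.
\]
By (i), $\|v_i\|_2\lesssim\pi$. Given $Z$, the event $\mathcal E_i$ depends only on the $\xi_j$ with $j\in\mathcal J_i=i+\{0,1\}^d$.

Let $a:\Z^d\to\R$ be finitely supported and $1$-Lipschitz. Write $\Prob_a$ for the conditional law given $Z$ when the mean of the first coordinate of each $\xi_j$ is changed to $a_j$. We claim that
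\begin{equation}\label{eq:tilt}
\Prob_a(\mathcal E_i)\le C_3v_i,
\end{equation}
with $C_3$ independent of $a$. Let $\bar\xi$ be the average of the $\xi_j$ over $\mathcal J_i$. It has a bounded density and is independent of the differences $\xi_j-\bar\xi$. Given these differences, it acts on $X(I_i)$ by translation. Integrating over $\bar\xi$ gives $\Prob_a(\mathcal E_i)\le C\E_aV(I_i)$. The law of $V(I_i)$ is unchanged when the means $a_j$, $j\in\mathcal J_i$, are replaced by $a_j-a_i\in[-1,1]$. The likelihood ratio for these bounded means has second moment at most $\exp(2^d)$. The Cauchy--Schwarz inequality gives \eqref{eq:tilt}.

(Step 2) Put $p_0=3^{-d}/4$, and call $i$ \emph{bad} if $C_3v_i>p_0$. Choose $t_0$ with $\Phi(-t_0)\le2^{-d}p_0$, and define
\[
x_i=1+t_0+c_0^{-1}\big(1+\sup_{I_i}|Z|\big),\qquad a_j=\max_{i\text{ bad}}(x_i-|j-i|)_+,
\]
with $a=0$ if no index is bad. The function $a$ is determined by $Z$, finitely supported, and $1$-Lipschitz.

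Let $i$ be bad. With $\Prob_a$-probability at least $1-p_0$, the first coordinates of all $\xi_j$, $j\in\mathcal J_i$, are at least $x_i-1-t_0$. The first coordinate of $X$ is then at least one on $I_i$, so $X(I_i)$ misses $D_0$. Together with \eqref{eq:tilt}, this shows that $\Prob_a(\mathcal E_i)\le\min\{p_0,C_3v_i\}$ for all $i$, bad or not.

Let $\mathcal O=\{X(\Gamma)\cap B=\emptyset\}$. Lemma \ref{lem:LLL} gives $\Prob_a(\mathcal O)\ge\exp(-4C_3\sum_iv_i)$. The Cauchy--Schwarz inequality gives $\Prob_a(\mathcal O)^2\le\Prob(\mathcal O\mid Z)\exp(\sum_ja_j^2)$. Hence
\[
-\log\Prob(\mathcal O\mid Z)\le8C_3\sum_iv_i+\sum_ja_j^2\lesssim\sum_i\big(v_i+x_i^{d+2}1\{i\text{ bad}\}\big).
\]
The moments of $x_i$ are bounded, since those of $\sup_{I_i}|Z|$ are at most those of $\sup_{I_i}|X|$ by Jensen's inequality. Also $\Prob(i\text{ bad})\lesssim\pi^2$. Each summand therefore has mean at most $C\pi$, and
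\begin{equation}\label{eq:loghole}
\E[-\log\Prob(\mathcal O\mid Z)]\le C\Lambda.
\end{equation}
Jensen's inequality gives the first claim.

(Step 3) If $\Lambda\ge1$, then $A_{n,1}h\ge1$, for otherwise $M=1$ and $\pi<1$. Fix $B$ and take every third box $\Gamma$ in a row along the first axis. This gives $l\ge1/(3h)$ boxes at mutual distances at least two. Their events $\mathcal O$ are independent given $Z$.

By \eqref{eq:loghole} and Markov's inequality, each box satisfies $\Prob(\mathcal O\mid Z)\ge e^{-2C\Lambda}$ with probability at least $1/2$. So, with probability at least $1/3$, at least $l/4$ boxes do. On that event, the conditional probability that no event $\mathcal O$ occurs is at most $\exp(-le^{-2C\Lambda}/4)$. \qed

\subsection{Proof of (iv)}
We have $\E T^l=\int_{\Gamma^l}\Prob(X(s_1),\dots,X(s_l)\in B)\,ds_1\cdots ds_l$. Integrate out $s_l,\dots,s_1$ in turn, using Lemma \ref{lem:lnd}. Each integration contributes a factor of at most $Ch^p|\Gamma|(1+l/\Lambda)$. \qed

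\section{Auxiliary lemmas}\label{App:aux}

Let $\mathcal H$ be the Sobolev space of $\R^p$-valued functions with squared norm
\[
\|f\|_{\mathcal H}^2=\int\|\hat f(\lambda)\|^2(1+\|\lambda\|^2)^{\nu+d/2}d\lambda.
\]
A \emph{point functional} is a finite sum $\ell(f)=\sum_ia_i'f(s_i)$ with $a_i\in\R^p$. By Assumption \ref{Ass:field},
\begin{equation}\label{eq:dual}
\Var\ell(X)\asymp\sup\{\ell(f)^2:\|f\|_{\mathcal H}\le1\}.
\end{equation}

\begin{lemma}\label{lem:split}
In each of the following cases, $X$ has the law of $Z+X'$, where the remainder $Z$ is a continuous centered Gaussian field independent of $X'$.
\begin{itemize}
\item[(i)] $X'(s)=c_0\rho^\nu\sum_{j\in\mathcal J}\sum_{t=1}^{t_1}\xi_{j,t}\,\phi_t((s-s_0)/\rho-j)$. Here $\phi_t\in C_c^\infty(\R^d;\R^p)$, the $\xi_{j,t}$ are i.i.d.\ $N(0,1)$, and $c_0>0$ is a small constant that does not depend on $\rho\in(0,1]$, $s_0\in\R^d$, or $\mathcal J\subset\Z^d$.
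\item[(ii)] $X'$ is a certain field that satisfies Assumption \ref{Ass:field} with the same $\nu$, and whose covariance vanishes at lags $|s|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to show that $\Var\ell(X')\le\Var\ell(X)$ for all point functionals. The difference of the covariances is then a covariance. The corresponding field has smaller increment variances than $X$, and so has a continuous version.

For (i), bounded overlap of the supports and comparison with an integer Sobolev norm give $\|\sum a_{j,t}\phi_t(\cdot-j)\|_{\mathcal H}\le C\|a\|$. Moreover $\|f(\cdot/\rho)\|_{\mathcal H}\le\rho^{-\nu}\|f\|_{\mathcal H}$. By \eqref{eq:dual},
\[
\Var\ell(X')=c_0^2\sup_{\|a\|\le1}\ell\Big(\rho^\nu\sum a_{j,t}\phi_t((\cdot-s_0)/\rho-j)\Big)^2\le Cc_0^2\Var\ell(X).
\]

For (ii), take a nonzero real $\phi\in C_c^\infty((-1/2,1/2)^d)$. Let $X'$ have independent components whose spectral density is $\epsilon$ times the convolution of $(1+\|\cdot\|^2)^{-\nu-d/2}$ with $|\hat\phi|^2$. The covariance has the required support. Since $|\hat\phi|^2$ decreases rapidly, the convolution is of the order $(1+\|\lambda\|^2)^{-\nu-d/2}$. A small $\epsilon$ gives the variance inequality.
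\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Theta(f)=\sup_t|\ell_t(f)|$ for countably many point functionals. Suppose that $\E\Theta(X)<\infty$ and $\Theta(f)\le\sigma\|f\|_{\mathcal H}$ on $\mathcal H$. If $Z$ is $X$ or a remainder from Lemma \ref{lem:split}, then for $x>0$,
\[
\Prob(\Theta(Z)>\E\Theta(X)+x)\le e^{-cx^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
We have $\Var\ell_t(Z)\le\Var\ell_t(X)\lesssim\sigma^2$ by \eqref{eq:dual}, and $\E\Theta(Z)\le\E\Theta(X)$ by Jensen's inequality. The claim follows from the Borell--TIS inequality \citep[Theorem 2.1.1]{AdTa07}.
\end{proof}

The next lemma is a form of the strong local nondeterminism of \cite{Pi78}. Put
\[
\kappa(s)=\max\{|s|,h^{1/H}\}^{-\alpha}1\{|s|\le1\}.
\]

\begin{lemma}\label{lem:lnd}
Let $B'$ be a cube of side at most $2h$, which may depend on $X(s_1),\dots,X(s_l)$. With $\rho=\min\{1,|s-s_1|,\dots,|s-s_l|\}$,
\begin{equation}\label{eq:lnd0}
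\Prob(X(s)\in B'\mid X(s_1),\dots,X(s_l))\le\min\{1,Ch^p\rho^{-\nu p}\}.
\end{equation}
If $\nu<1$, the right-hand side is at most $Ch^p\{1+\sum_i\kappa(s-s_i)\}$, and for all $t\in\R^d$,
\[
\int_\Gamma\kappa(s-t)ds\lesssim\frac{|I|}{\pi_n(h)}=\frac{|\Gamma|}{\Lambda_n(h)}.
\]
\end{lemma}

\begin{proof}
Write $X=Z+c_0\rho^\nu\phi((\cdot-s)/\rho)\xi$ with $\phi\in C_c^\infty((-1,1)^d)$, $\phi(0)=1$, and $\xi\sim N(0,I_p)$. Then $X(s_i)=Z(s_i)$, and conditioning on $Z$ gives \eqref{eq:lnd0}. The next claim follows from $\nu p=\alpha$.

The part of $\Gamma$ within distance $\rho\le1$ of $t$ has measure at most $2^d|I|\prod_{j\le d}\min\{1,\rho/u_j\}$. For $\rho\ge h^{1/H}$, this product is at most $\rho^i/(u_1\cdots u_i)$ for every $i\ge0$. Summing over dyadic shells, we obtain
\[
\frac1{|I|}\int_\Gamma\kappa(s-t)ds\lesssim\sum_{\rho\in\{h^{1/H},2h^{1/H},4h^{1/H},\dots\}}\ \inf_{i\ge0}\frac{\rho^{i-\alpha}}{u_1\cdots u_i}.
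\]
For $\rho\le u_{k+1}$, use $i=k+1$. If $\alpha>k$, use $i=k$ for the other terms. Both sums are geometric and are at most $C/\pi_n(h)$. If $\alpha=k$, use $i=k$ for $u_{k+1}<\rho\le u_k$ and $i=k-1$ for $\rho>u_k$. The middle range has at most $CL$ terms, so the total is at most $CL/(u_1\cdots u_k)=C/\pi_n(h)$.
\end{proof}

The remaining three lemmas are standard.

\begin{lemma}[\citealp{Ma03}]\label{lem:lower}
For finitely many independent nonnegative square-integrable variables $T_i$,
\[
\Prob\Big(\sum_iT_i\le\frac12\sum_i\E T_i\Big)\le\exp\Big(-\frac{(\sum_i\E T_i)^2}{8\sum_i\E T_i^2}\Big).
\]
\end{lemma}

\begin{lemma}[Lov\'asz local lemma]\label{lem:LLL}
Let finitely many events $\mathcal E_i$ be determined by independent variables, each event sharing variables with at most $D\ge1$ others. If $\Prob(\mathcal E_i)\le1/(4D)$ for all $i$, then
\[
\Prob\Big(\bigcap_i\mathcal E_i^c\Big)\ge\prod_i(1-2\Prob(\mathcal E_i))\ge\exp\Big(-4\sum_i\Prob(\mathcal E_i)\Big).
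\]
\end{lemma}

This is Lemma 5.1.1 of \cite{AlSp16} with $x_i=2\Prob(\mathcal E_i)$.

\begin{lemma}[\citealp{Sc07}, Chapter 12]\label{lem:spline}
For every $\theta$, $\|\theta\|^2\lesssim\sum_Q\sup_Q|b'\theta|^2$, where the sum is over the cells of side $h$. For each $m\in\mathcal M_r$, there is $\theta^*$ with $|\theta^*|\le C$ and $\sup_U|m-b'\theta^*|\le Ch^r$.
\end{lemma}

\end{document}
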